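# On universal consistency of regression estimators smoothed by the gamma kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when the Nadaraya–Watson estimator with the product gamma kernel is consistent in $L^p$ on the whole nonnegative orthant, without trimming, smoothness or a design density. The smoothing parameters are deterministic and obey the usual conditions for pointwise consistency. The estimator is consistent for every distribution with $E|Y|^p<\infty$ if and only if there is one regressor and $p>1$. With $d\ge2$ regressors it can be inconsistent even when $Y$ is normally distributed. If the nonzero regressors have integrable logarithms, however, $E|Y|^p(1+\ln^*|Y|)^\kappa<\infty$ suffices. Here $\ln^*$ is the iterated logarithm, $\kappa=d$ for $p=1$, and $\kappa=d-1$ for $p>1$. When $\kappa>0$, no factor of smaller order will do. The same classification holds for the beta and Dirichlet kernels. Under Lipschitz and moment conditions we also obtain a finite-sample risk bound and, for $d\le3$, root-$n$ asymptotic normality of Robinson's two-step estimator with no trimming.

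**Keywords** Asymmetric kernel · Gamma kernel · Hardy's inequality · Iterated logarithm · Semiparametric estimation · Universal consistency

## 1 Introduction

Incomes, expenditures and insurance losses are nonnegative, pile up near zero and have long right tails. The gamma kernel of Chen (2000),

$$K_{G(x,b)}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad x,u\ge0,$$

was designed for such data. It places no weight on the negative axis, and it widens as the design point $x$ moves into the tail.

Given observations $(X_i,Y_i)\in\mathbb R_+^d\times\mathbb R$ and smoothing parameters $b=(b_1,\dots,b_d)$, the product of these kernels yields the Nadaraya–Watson (NW) estimator of $m(x)=E(Y|X=x)$. After common factors are cancelled, it reads

$$\hat m_G(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{e^{-D(x,X_i)}}{\sum_{k=1}^ne^{-D(x,X_k)}},\tag{1}$$

where

$$D(x,u)=\sum_{j=1}^d\frac{\delta(x_j,u_j)}{b_j},\qquad \delta(x,u)=u-x+x\ln\frac xu .$$

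We put $\delta(0,u)=u$, and $\delta(x,0)=\infty$ for $x>0$. All weights are zero if the denominator vanishes.

Funke and Hirukawa (2025) derive uniform convergence rates for (1), with the aim of justifying its use as the first step of semiparametric procedures. Their rates hold on rectangles $\prod_j[\eta_j,\eta_j^{-1}]$, require a twice differentiable design density, and carry the reciprocal of its infimum over the rectangle. The boundary and the far tail, which motivate the kernel, are therefore trimmed away. Regressors with exact zeros or rounded values are excluded. Smooth design densities also underlie the regression theory in Chen (2002), Shi and Song (2016), Hirukawa et al. (2022) and Genest and Ouimet (2024).

This paper asks what can be proved on the whole orthant without such conditions. Let $\mu$ be the law of $X$, and for $1\le p<\infty$ put

$$J_{n,p}=\int_{\mathbb R_+^d}|\hat m_G-m|^p\,d\mu .$$

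Following Stone (1977), we call the estimator *universally consistent in $L^p$* if $EJ_{n,p}\to0$ for every distribution with $E|Y|^p<\infty$. For symmetric window kernels this property holds in every dimension (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). Walk (2005) treats smooth symmetric kernels, and Györfi et al. (2002) survey the subject. To our knowledge, the question has not been settled for the gamma, beta or Dirichlet kernel.

The paper makes three contributions. First, it shows that the classical answer does not carry over. The estimator (1) is universally consistent in $L^p$ exactly when $d=1$ and $p>1$. For $d\ge2$, no condition on the law of $Y$ short of boundedness guarantees consistency for all designs.

Second, it measures the failure exactly. Let $\ln^*t$ be the number of times $\ln$ must be applied to $t$ to reach a value at most one. For designs with a logarithmic moment, the sharp moment condition exceeds $E|Y|^p<\infty$ by a power of $\ln^*|Y|$. Since $\ln^*t\le4$ for $t\le10^{10^6}$, the practical message is favorable: the estimator needs no trimming to be consistent in $L^p$.

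Third, the underlying inequalities give a risk bound on the whole orthant and a two-step estimator that needs neither trimming nor a design density.

Our proofs borrow the exchangeability and cone arguments of Stone (1977), and a covering argument of the kind used by Devroye and Krzyżak (1989). Their Euclidean geometry is not available, because $D$ is an asymmetric divergence under which arbitrarily many points can share a nearest neighbor. Györfi et al. (2026) show that a related defect of certain metric spaces destroys the mean square consistency of nearest neighbor regression. The new ingredient here is a sharp bound on the $p$-norm of the gamma smoothing matrix for arbitrary configurations of points (Lemma 3).

Section 2 states the consistency results and their converses. Section 3 presents applications, and Section 4 concludes. Proofs are collected in the Appendix.

Throughout, $|x|=\sum_j|x_j|$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ is the spectral norm. Square roots, positive parts and inequalities between vectors are taken coordinatewise. We write $\ell(t)=1+\ln^*t$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $p$.

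## 2 Main results

### 2.1 Consistency on the whole orthant

We use the following conditions.

**Assumption 1** $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. in $\mathbb R_+^d\times\mathbb R$, and $E|Y|<\infty$.

**Assumption 2** The parameters $b_j=b_j(n)\in(0,1]$ are deterministic, $|b|\to0$, and $n\prod_jb_j^{1/2}\to\infty$.

**Assumption 3** $E\Lambda(X)<\infty$, where $\Lambda(x)=1+\sum_{j:x_j>0}|\ln x_j|$.

Assumption 2 is the usual requirement that bias and variance vanish at an interior point. Assumption 3 is imposed only where indicated. It permits atoms, exact zeros, singular designs, polynomial poles at the origin and Pareto tails of any index. Define

$$\kappa=\begin{cases}d,&p=1,\\ d-1,&p>1.\end{cases}$$

**Theorem 1** *If Assumptions 1 and 2 hold, then $\hat m_G(X)-m(X)\to0$ in probability. Moreover, $EJ_{n,p}\to0$ in each of the following cases.*

*(a) $Y$ is bounded.*

*(b) $d=1$, $p>1$ and $E|Y|^p<\infty$.*

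*(c) $d=p=1$ and $E|Y|\ln(1+|Y|)<\infty$.*

*(d) Assumption 3 holds and $E|Y|^p\ell(|Y|)^\kappa<\infty$.*

Case (a) covers conditional probabilities and classification for every design. Under Assumption 3, case (d) gives mean square consistency whenever $Y$ has a moment of order above two.

### 2.2 Sharpness of the conditions

The additional requirements in (a), (c) and (d) cannot be relaxed. Below, $\psi:[0,\infty)\to[1,\infty)$ is a given nondecreasing function.

**Theorem 2** *Fix $p\ge1$ and smoothing parameters that satisfy Assumption 2. In each case below there is a distribution of $(X,Y)$ with the stated properties such that $X$ has a density on $[0,1]^d$ and $J_{n,p}\to\infty$ in probability along a subsequence.*

*(a) If $d\ge2$: $Y$ has any prescribed unbounded law with finite $p$th moment.*

*(b) If $d=p=1$ and $\psi(t)=o(\ln t)$: $E|Y|\psi(|Y|)<\infty$.*

*(c) If $\kappa>0$ and $\psi(t)=o\{\ell(t)^\kappa\}$: Assumption 3 holds and $E|Y|^p\psi(|Y|)<\infty$.*

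Theorem 1(b) and Theorem 2(c) with $\psi\equiv1$ show that, under Assumption 2, universal consistency in $L^p$ holds if and only if $d=1$ and $p>1$. Table 1 summarizes both theorems.

**Table 1** Conditions on $Y$ for consistency in $L^p$

| | All designs | Designs satisfying Assumption 3 |
|---|---|---|
| $d=1,\ p>1$ | $E\lvert Y\rvert^p<\infty$ | $E\lvert Y\rvert^p<\infty$ |
| $d=1,\ p=1$ | $E\lvert Y\rvert\ln(1+\lvert Y\rvert)<\infty$ | $E\lvert Y\rvert\,\ell(\lvert Y\rvert)<\infty$ |
| $d\ge2,\ p>1$ | $Y$ bounded | $E\lvert Y\rvert^p\ell(\lvert Y\rvert)^{d-1}<\infty$ |
| $d\ge2,\ p=1$ | $Y$ bounded | $E\lvert Y\rvert\,\ell(\lvert Y\rvert)^{d}<\infty$ |

The exponents have a simple explanation. Measure a regressor in units of $b$. Near the origin, the weight of an observation $u$ at the design point $x$ is about $u^x$. This is of order one for $u\ge e^{-1/x}$ and negligible for much smaller $u$. The estimator thus averages over everything to the right of $x$ in the boundary region, as Hardy's operator does. Between $\epsilon$ and $1$ it distinguishes about $v=\ln^*(1/\epsilon)$ levels.

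In $d$ dimensions there are $v^d$ combinations of levels, and all of them matter for $p=1$. For $p>1$, Hardy's inequality controls a whole chain of levels at once. Only the order $v^{d-1}$ of mutually incomparable combinations remains.

A small change to the estimator removes the problem. Shift all points by $b$ and, in the spirit of Spiegelman and Sacks (1980), keep the denominator away from zero:

$$\check m_G(x)=\frac{\sum_iY_ie^{-D(x+b,X_i+b)}}{1+\sum_ie^{-D(x+b,X_i+b)}}.$$

**Theorem 3** *If Assumptions 1 and 2 hold, then $\check m_G$ is universally consistent in $L^p$ for all $d\ge1$ and $p\ge1$.*

## 3 Applications

### 3.1 Beta and Dirichlet kernels

For the product beta kernel on $[0,1]^d$ (Chen, 1999), the NW weight of $u$ at $x$ is proportional to $\prod_ju_j^{x_j/b_j}(1-u_j)^{(1-x_j)/b_j}$. In this case put $\bar x=(x_1,1-x_1,\dots,x_d,1-x_d)$.

For the Dirichlet kernel on the simplex $\{x\ge0:|x|\le1\}$, put $\bar x=(x,1-|x|)$. All $b_j$ are equal, and the weight is proportional to $\prod_{j\le d+1}\bar u_j^{\bar x_j/b_1}$.

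**Theorem 4** *Theorems 1 and 2 hold for the product beta and Dirichlet NW estimators, with the same $\kappa$, when $X$ takes values in the respective domain and Assumption 3 is imposed on $\bar X$.*

### 3.2 A risk bound without trimming

Call a function $f$ *root-Lipschitz* with constant $B$ if $|f(x)-f(u)|\le B\|\sqrt x-\sqrt u\|$. Lipschitz functions on bounded sets are root-Lipschitz, and so are $\sqrt x$ and $\ln(1+x)$ on $\mathbb R_+$.

**Theorem 5** *Let Assumptions 1 and 3 hold. Suppose that $m$ is root-Lipschitz with constant $B$, $|m|\le B$ and $\mathrm{Var}(Y|X)\le B^2$. Then, for all $n\ge1$, $b\in(0,1]^d$ and $R>0$,*

$$EJ_{n,2}\le CB^2\left[\Big(|b|+\frac1n\Big)E\Lambda(X)+\frac1n\prod_{j=1}^d\Big\{\sqrt{R/b_j}+\ell(n)\Big\}+\Pr(|X|>R)\right].$$

For bounded regressors and $b_j=n^{-2/(d+2)}$, the bound is $O(n^{-2/(d+2)})$. This is the optimal rate for Lipschitz regression functions (Stone, 1982). No infimum of a density appears, and the boundary is included.

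### 3.3 Two-step semiparametric estimation

Consider i.i.d. observations from the partially linear model

$$Y=Z^\top\beta+\gamma(X)+\varepsilon,\qquad E(\varepsilon|X,Z)=0,$$

and put $h(X)=E(Z|X)$ and $V=Z-h(X)$. Let $\tilde Y_i$ and $\tilde Z_i$ be the leave-one-out residuals from the regressions (1) of $Y$ and $Z$ on $X$. Robinson's (1988) estimator with every observation retained is

$$\hat\beta=\Big(\sum_i\tilde Z_i\tilde Z_i^\top\Big)^{-1}\sum_i\tilde Z_i\tilde Y_i .$$

**Assumption 4** The function $\gamma$ and the components of $h$ are root-Lipschitz, and $E|X|^q<\infty$ for some $q>2$. Both $E(\varepsilon^2|X,Z)$ and $E(\|V\|^2|X)$ are bounded, and $\Sigma=E(VV^\top)$ is nonsingular.

**Theorem 6** *If $d\le3$, Assumptions 3 and 4 hold, and $b_j\asymp n^{-a}$ for all $j$ with $1/2<a<2/d$, then*

$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^nV_i\varepsilon_i+o_p(1)\ \xrightarrow{d}\ N\big(0,\Sigma^{-1}E(\varepsilon^2VV^\top)\Sigma^{-1}\big).$$

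Robinson (1988) trims observations with a small estimated density, and Li (1996) weights by that density. Series and differencing estimators avoid the random denominator by changing the first step (Donald and Newey, 1994; Yatchew, 1997). Theorem 6 shows that the gamma kernel first step can be used as it stands.

## 4 Conclusion

We have found sharp moment conditions for $L^p$ consistency of gamma, beta and Dirichlet kernel regression on the entire support. These estimators are universally consistent only for one regressor and $p>1$. Under a logarithmic moment of the design, the loss in the other cases is a power of $\ln^*$, which is small enough to permit two-step estimation without trimming. Almost sure convergence, data-driven smoothing parameters and local linear fits are not treated here.

## Appendix

### A.1 Proof of Theorem 1

We first introduce notation. The inequality $\ln t\le t-1$ gives

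$$(\sqrt x-\sqrt u)^2\le\delta(x,u)\le(x-u)^2/u.\tag{2}$$

Hence $D\ge H$, where $H(x,u)=\sum_j(\sqrt{x_j}-\sqrt{u_j})^2/b_j$.

*Levels.* Put $t_0=1/20$ and $t_r=\exp\{-1/(4t_{r-1})\}$. The level $\lambda(s)$ equals $0$ if $s\ge t_0$, equals $r$ if $t_r\le s<t_{r-1}$, and equals $\infty$ if $s=0$. With $0\cdot\infty=0$,

$$\lambda(s)\le\ln^*(1/s)\ \text{ if }s>0,\qquad s\ln(1/s')\le\tfrac14\ \text{ if }1\le\lambda(s')\le\lambda(s).\tag{3}$$

The second bound follows from the definition. For the first, $a_r=1/(8t_r)$ satisfies $a_0=2.5$ and $a_r=e^{2a_{r-1}}/8\ge e^{a_{r-1}}$.

*Cells.* Partition $\mathbb R_+$ into $\{0\}$, $[t_0,1)$, and the intervals $[t_r,t_{r-1})$ and $[r^2,(r+1)^2)$, $r\ge1$. A cell is a product of $d$ such sets, the $j$th dilated by $b_j$. By (2) and (3), $D(x,u)\le20d$ whenever $x$ and $u$ share a cell. Let $N(x)$ count the observations in the cell of $x$, and put

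$$w(x)=\prod_{j:x_j>0}2^{-\lambda(x_j/b_j)},\qquad \Delta_n=\sum_{\text{cells }Q}\min\{\mu(Q),1/n\}.$$

*The smoothing matrix.* For a finite family of points $x_i\in\mathbb R_+^d$, put $A_{ii}=0$ and

$$A_{ik}=\frac{e^{-D(x_i,x_k)}}{\sum_{i'\ne i}e^{-D(x_i,x_{i'})}},\qquad k\ne i,$$

with a zero row if the denominator vanishes. For the points $X,X_1,\dots,X_n$, the row of $X$ consists of the weights $W_i(X)$. By exchangeability, the expectation of a quantity attached to this row equals that of its average over all rows.

If $A_{ik}>0$, the ratios $s_j=x_{ij}/x_{kj}$ are finite, provided that a ratio $0/0$ is read as $1$. The *type* of the pair $(i,k)$ records, for each $j$, the level $\lambda(s_j)$ and whether $s_j\ge1$.

Three lemmas are needed. Lemma 1 is a covering estimate, Lemma 2 replaces Stone's cone lemma, and Lemma 3 is the main inequality.

**Lemma 1** *Let $b\in(0,\infty)^d$ and $\zeta_i=\zeta(X_i,Y_i)\ge0$.*

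*(i) $E\big[\mathbf 1\{N(X)\ge1\}\,w(X)\sum_iW_i(X)e^{H(X,X_i)/2}\zeta_i\big]\le CE\zeta_1$.*

*(ii) $\Pr\{N(X)=0\}+E\sum_iW_i(X)^2\le C\Delta_n$.*

*(iii) If $R>0$, $S\ge1$ and $\max_jb_j\le e^S$, then*

$$\Delta_n\le\frac Cn\prod_j\big\{\sqrt{R/b_j}+\ell(S)\big\}+\Pr(|X|>R)+\Pr\{\Lambda(X)>S\}.$$

**Lemma 2** *In each column of $A$, the entries of any one type sum to at most $C$.*

**Lemma 3** *Let $b\in(0,1]^d$, $\Lambda_k\ge\Lambda(x_k)$ and $z_k\ge0$. Then*

$$\sum_i\Big(\sum_kA_{ik}\mathbf 1\{\Lambda(x_i)\le\Lambda_k\}z_k\Big)^p\le C\sum_k\ell(\Lambda_k)^\kappa z_k^p.\tag{4}$$

*If $d=1$, then also $\#\{i:\sum_kA_{ik}z_k>t\}\le C\sum_kz_k/t$ for all $t>0$.*

#### A.1.1 Proof of Lemma 1

(i) If a cell holds $N'\ge2$ of the points $x_i$, each of its rows satisfies $A_{ik}\le Ce^{-H(x_i,x_k)}/N'$. Summing over the rows of all such cells gives, for every $k$,

$$\sum_iw(x_i)A_{ik}e^{H(x_i,x_k)/2}\le C\sum_Q\sup_{x\in Q}w(x)e^{-H(x,x_k)/2}\le C.$$

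Indeed, the last sum factorizes over coordinates. The sets $[r^2,(r+1)^2)$ become unit intervals under the square root, and the $w$-weights of the other sets add up to $3$. Multiply by $\zeta_k$, sum over $k$ and use exchangeability.

(ii) Both $\mathbf 1\{N(X)=0\}$ and $\sum_iW_i^2\le\max_iW_i$ are at most $C/\{1+N(X)\}$. Given $X\in Q$, the count $N(X)$ is binomial, and the mean of $1/\{1+N(X)\}$ is at most $\min[1,1/\{n\mu(Q)\}]$.

(iii) By (3), at most $C\prod_j\{\sqrt{R/b_j}+\ell(S)\}$ cells meet $\{|x|\le R,\ \Lambda(x)\le S\}$. Bound their terms by $1/n$ and the other terms by $\mu(Q)$. □

#### A.1.2 Proof of Lemma 2

Rescale the coordinates so that all $b_j=1$, and fix $u=x_k$. Let $\phi(s)=s\ln s-s+1$. To a row $x$ attach the vector $a=(u_j\phi(s_j))_j\in\mathbb R_+^d$. For two rows $x,x'$ of the same type,

$$D(x,u)-D(x,x')=\sum_ju_j(1-s_j'+s_j\ln s_j').\tag{5}$$

Put $C_0=\sup_{t\ge t_0,\,t\ne1}(t-1)\ln t/\phi(t)<\infty$. We claim that in each coordinate

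$$1-s'+s\ln s'\ge\tfrac12\phi(s')-C_0\{\phi(s')-\phi(s)\}_+.\tag{6}$$

At a positive level, the left side is at least $0.7$ by (3), whereas $\phi(s')\le1$.

At level zero, write the left side as $\phi(s')-(s'-s)\ln s'$. Since $s$ and $s'$ lie on the same side of $1$, the subtracted term is positive only if $s$ lies between $1$ and $s'$. In that case convexity gives $\phi(s')-\phi(s)\ge\phi(s')(s'-s)/(s'-1)$. Hence $(s'-s)\ln s'\le C_0\{\phi(s')-\phi(s)\}$, and (6) follows.

Split $\mathbb R_+^d$ into finitely many cones, in each of which the directions $a/|a|$ differ by at most $1/(4C_0)$ in the norm $|\cdot|$. Assign the origin to any one of them. If $a,a'$ share a cone and $|a'|\le|a|+1$, then $|(a'-a)_+|\le|a'|/(4C_0)+1$. By (5) and (6),

$$D(x,u)-D(x,x')\ge|a'|/4-C_0.\tag{7}$$

Group the rows of one type and one cone by the integer part of $|a|$. Let $N_1,N_2,\dots$ be the sizes of the nonempty groups, in increasing order of that integer part, so that $|a|\ge r-1$ in group $r$. Note that

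$$1/A_{ik}=1+\sum_{i'\ne i,k}e^{D(x_i,u)-D(x_i,x_{i'})}.$$

For a row in group $r\ge2$, apply (7) to the other $N_r-1$ rows of its group and to one row of group $r-1$. For $r=1$, use the leading $1$ in place of the latter row. In both cases $1/A_{ik}\ge N_re^{(r-2)/4-C_0}$. The cone thus contributes at most $\sum_re^{C_0-(r-2)/4}<\infty$. □

#### A.1.3 Proof of Lemma 3

Only pairs with $A_{ik}>0$ and $\Lambda(x_i)\le\Lambda_k$ are considered. For these, (3) shows that all levels $\lambda(x_{ij}/x_{kj})$ and $\lambda(x_{ij}/b_j)$ lie in

$$\mathcal L_k=\{0,1,\dots,\ln^*(e^{2\Lambda_k})\}\cup\{\infty\},\qquad\#\mathcal L_k\le C\ell(\Lambda_k).$$

Row sums of $A$ are at most one. By Jensen's inequality, a set of pairs therefore obeys (4) if its entries in each column $k$ sum to at most $C\ell(\Lambda_k)^\kappa$. Column $k$ has at most $C\ell(\Lambda_k)^d$ types, so Lemma 2 settles $p=1$.

For $p>1$, rescale so that all $b_j=1$, and write $x=x_i$ and $u=x_k$. Call a pair *deep* if all $d$ ratios have positive level. We divide the pairs into three sets.

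*Step 1: pairs that are not deep.* These have at most $C\ell(\Lambda_k)^{d-1}$ types in column $k$, and Lemma 2 applies.

*Step 2: deep pairs with $|x|>1/(1+|u|)$.* Suppose that $x$ and $x'$ both form deep pairs with $u$ and that $\lambda(s_j')\le\lambda(s_j)$ for all $j$. The identity (5) still holds, and (3) gives

$$D(x,u)-D(x,x')\ge|u|/2.\tag{8}$$

For a pair of this step, some coordinate $j$ has $1/s_j\le d(1+|u|)^2$, and hence $\lambda(s_j)\le C(1+|u|)$. Fix such a $j$ and the levels of the other ratios. There are at most $C\ell(\Lambda_k)^{d-1}$ choices.

Group the corresponding rows by $\lambda(s_j)$ in increasing order. There are at most $C(1+|u|)$ nonempty groups, of sizes $N_1,N_2,\dots$. Use (8) for the other rows of a group and for one row of the preceding group. This gives $A_{ik}\le e^{-|u|/2}/N_r$ in group $r\ge2$, and $A_{ik}\le1/N_1$ in the first group. These rows contribute at most $1+C(1+|u|)e^{-|u|/2}\le C$ to the column, as required.

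*Step 3: deep pairs with $|x|\le1/(1+|u|)$.* Write $u^x=\prod_ju_j^{x_j}$, and define a measure on the indices by $\nu\{k\}=e^{-|x_k|}$. Row $i$ of $A$ is proportional to $\nu\{k\}x_k^{x_i}$. For a pair of this step, $u^x\le(1+|u|)^{|x|}\le e$. Put

$$U_i=\{i':\lambda(x_{i'j})\le\lambda(x_{ij})\text{ for all }j\}.$$

This set contains $i$ and $k$. Since $|x_i|\le1$, (3) gives $x_{i'}^{x_i}\ge t_0^d$ for all $i'\in U_i$. Therefore

$$A_{ik}\le C\nu\{k\}/\nu(U_i\setminus\{i\}).\tag{9}$$

For a vector $r$ of $d-1$ levels, let $I_r$ be the set of rows that occur in this step and have $(\lambda(x_{i2}),\dots,\lambda(x_{id}))=r$. In these rows we may replace $z_k$ by $z_k^{(r)}=z_k\mathbf 1\{r\in\mathcal L_k^{d-1}\}$.

The sets $U_i$, $i\in I_r$, are nested, and $e^{-1}\le\nu\{i\}\le1$ on $I_r$. Choose $i_0\in I_r$ with the smallest $\lambda(x_{i1})$. For any other $i\in I_r$ we have $i_0\in U_i\setminus\{i\}$, so $\nu(U_i)\le(1+e)\nu(U_i\setminus\{i\})$. By (9), row $i$ contributes at most $C\mathcal Mz^{(r)}(i)$. Here $\mathcal Mz(i)$ is the largest $\nu$-average of $z$ over those of the nested sets that contain $i$.

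The set $\{\mathcal Mz>t\}$ is either empty or the largest of the nested sets whose average exceeds $t$. Thus $\nu\{\mathcal Mz>t\}\le t^{-1}\int z\,d\nu$. Since $\mathcal M$ is also bounded on $L^\infty(\nu)$, the Marcinkiewicz interpolation theorem makes it bounded on $L^p(\nu)$, with a constant depending only on $p$.

Treating row $i_0$ by Jensen's inequality, we find that $I_r$ contributes at most $C\sum_k(z_k^{(r)})^p$ to the left side of (4). Summation over $r$ completes the proof of (4).

For $d=1$, take all $\Lambda_k$ so large that no pair is excluded. Steps 1 and 2 give bounded column sums, and so does the single row $i_0$. Markov's inequality for these parts and the weak inequality for $\mathcal M$ prove the last assertion. □

#### A.1.4 Proof of Theorem 1

By Assumption 2 and Lemma 1(iii) with $R$ and $S$ large, $\Delta_n\to0$. For each fixed $x$ we have $w(x)=1$ once $|b|$ is small. Hence the event $G_n=\{N(X)\ge1,\ w(X)=1\}$ has probability tending to one.

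Fix $\epsilon>0$. Truncate $Y$ and approximate the regression function of the truncated variable in $L^1(\mu)$. This yields $Y=m_0(X)+\xi+Y'$, where $m_0$ is bounded and root-Lipschitz, $\xi$ is bounded with $E(\xi|X)=0$, and $E|Y'|\le\epsilon$. In particular, $E|m(X)-m_0(X)|\le\epsilon$. On $G_n$,

$$\hat m_G(X)-m_0(X)=\sum_iW_i\{m_0(X_i)-m_0(X)\}+\sum_iW_i\xi_i+\sum_iW_iY_i'.$$

By Lemma 1, the absolute values of these sums have expectations over $G_n$ that are $O(|b|^{1/2})$, $O(\Delta_n^{1/2})$ and at most $C\epsilon$. This proves convergence in probability.

It remains to show that $|\hat m_G(X)|^p$ is uniformly integrable. This is trivial in case (a). For the other cases put $\zeta_i=|Y_i|\mathbf 1\{|Y_i|>R\}$, so that $|\hat m_G(X)|\le R+\sum_iW_i\zeta_i$.

In case (b) we have $\kappa=0$, and the indicator in (4) can be removed by enlarging the $\Lambda_k$. Exchangeability gives $E(\sum_iW_i\zeta_i)^p\le CE\zeta_1^p$, which tends to zero as $R\to\infty$, uniformly in $n$.

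In case (c), the last assertion of Lemma 3 gives

$$\Pr\{|\hat m_G(X)|>2R\}\le CR^{-1}E|Y|\mathbf 1\{|Y|>R\}.$$

The right side is integrable over $R\ge1$, which implies uniform integrability.

In case (d), put $\Lambda_i=\max\{\Lambda(X_i),|Y_i|^p\}$. Then

$$|\hat m_G(X)|\le R+\Lambda(X)^{1/p}+\sum_iW_i\zeta_i\mathbf 1\{\Lambda(X)\le\Lambda_i\}.$$

The middle term lies in $L^p$ and does not depend on $n$. By (4), the last term has $p$th moment at most $CE\zeta_1^p\ell(\Lambda_1)^\kappa$. This tends to zero as $R\to\infty$, because

$$|Y_1|^p\ell(\Lambda_1)^\kappa\le C|Y_1|^p\ell(|Y_1|)^\kappa+C\Lambda(X_1).$$

To see the last bound, distinguish whether or not $\Lambda(X_1)\le\exp(|Y_1|^p)$. □

### A.2 Proof of Theorem 2

*Step 1: one block.* Fix $b$, a mass $\pi>0$ and an integer $v\ge1$. Choose distinct vectors $r_0=0,r_1,\dots,r_N\in\{0,\dots,v\}^d$, $N\ge1$, and masses $\pi_0,\dots,\pi_N$ by one of two patterns.

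- Pattern I: $|r_1|=\dots=|r_N|=v$, and all $\pi_a=\pi$.
- Pattern II: the $r_a$ list all of $\{0,\dots,v\}^d$ in order of nondecreasing $|r_a|$, and $\pi_a=2^a\pi$.

In both patterns the total mass is at most $2^{N+1}\pi$, and the indices $a'$ with $r_{a'}\le r_a$ carry mass at most $2\pi_a$.

Put $T=2(N+1)$, $\theta_0=1$ and $\theta_{r+1}=e^{-T/\theta_r}$. The block is the union of the disjoint boxes

$$Q_a=\prod_j\big[b_j\theta_{r_{aj}}/2,\ b_j\theta_{r_{aj}}\big],$$

and the design spreads mass $\pi_a$ uniformly on $Q_a$. For $x\in Q_a$ and $u\in Q_{a'}$,

$$e^{-D(x,u)}\ge e^{-2d}\ \text{ if }a'=0,\qquad e^{-D(x,u)}\le e^{-N}\ \text{ unless }r_{a'}\le r_a.\tag{10}$$

For the second bound, take a coordinate with $r_{a'j}>r_{aj}$. In units of $b_j$ it satisfies $e^{-\delta(x_j,u_j)}\le e\,u_j^{x_j}\le e^{1-T/2}$.

Suppose also that

$$e^{-D(x,u)}\le\pi^2\quad\text{for }x\text{ in the block and }\mu\text{-almost all }u\text{ outside it.}\tag{11}$$

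By Chebyshev's inequality, with probability at least $1-4(N+1)/(n\pi)$ every $Q_a$ holds between $n\pi_a/2$ and $2n\pi_a$ observations. For $x\in Q_a$, the denominator in (1) then lies between $cn\pi$ and $Cn\pi_a$. Consequently,

$$\sum_{i:X_i\in Q_0}W_i(x)\ge c\,\frac\pi{\pi_a},\qquad W_i(x)\le\frac{C\pi}n\ \text{ for }X_i\text{ outside the block.}\tag{12}$$

*Step 2: stacking blocks.* We choose sample sizes $n_1<n_2<\cdots$ inductively and build block $k$ with $b=b(n_k)$. All unused mass is spread on $Q_*=[1/(4d),1/(2d)]^d$.

Let $\eta>0$ be the smallest coordinate in $Q_*$ and the earlier blocks, and let $b_{\min}=\min_jb_j$. If $|b|\le\eta/4$, then (2) gives $e^{-D(x,u)}\le e^{-\eta/(4b_{\min})}$ for $x$ in the new block and $u$ in those sets. Conversely, $e^{-D(x,u)}\to0$ as $u\to0$, uniformly over $x$ in an earlier block.

In every case below, $b_{\min}\ln(1/\pi)\to0$ and $N/(n\pi)\to0$ as $n_k$ increases. By taking each $n_k$ large enough, we thus ensure that (11) holds for all blocks and that (12) holds for block $k$ with probability tending to one.

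*Step 3: part (a).* Changing sign if necessary, assume that $Y$ is unbounded above. Choose $B$ with $\Pr(|Y|\le B)\ge1/2$. Choose disjoint intervals in $(\max\{B,4^k\},\infty)$, $k\ge1$, whose probabilities $\pi^{(k)}$ lie in $(0,2^{-k-1}]$.

For block $k$ use Pattern I with $\pi=\pi^{(k)}$ and $v=N=\lfloor2^{-k-1}/\pi\rfloor$. This is possible because $d\ge2$. Place $X$ in the box $Q_0$ of block $k$ exactly when $Y$ falls in the $k$th interval. The other boxes of all blocks need total mass at most $1/2$, which we take by independent randomization from the event $\{|Y|\le B\}$.

The boxes $Q_1,\dots,Q_N$ of block $k$ have total mass at least $2^{-k-2}$, and $|m|\le B$ on them. By (12), on these boxes

$$\hat m_G\ge c4^k-B-C\pi n^{-1}\sum_i|Y_i|=c4^k-B-o_p(1).$$

Hence $J_{n_k,p}\to\infty$ in probability.

*Step 4: parts (b) and (c).* Put $M=b_{\min}^{-1/4}$ and $\pi=1/M$. Assumption 2 implies $M\to\infty$ and $M^2=o(n)$.

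For (b), use Pattern II with $v=N=\lfloor\frac14\ln M\rfloor$. For (c), take $v=\lfloor\frac14\ln^*M\rfloor$. Use Pattern II if $p=1$, and Pattern I with all vectors of sum $v$ if $p>1$, so that $N\asymp\ell(M)^\kappa$. In all cases $\psi(M)/N\to0$, and the block has mass at most $M^{-1/2}$ for large $M$.

Let $Y=y$ on the box $Q_0$ of each block, where $y^p=M/\sqrt{N\psi(M)}$, and let $Y=0$ elsewhere. Since $y\le M$, the block contributes at most $\sqrt{\psi(M)/N}$ to $E|Y|^p\psi(|Y|)$. If the $n_k$ grow quickly, these contributions are summable and the block masses add up to less than one. On the other hand, $m=0$ on $Q_1,\dots,Q_N$, and (12) gives

$$J_{n_k,p}\ge\sum_{a=1}^N\pi_a\Big(\frac{cy\pi}{\pi_a}\Big)^p=c^pN\pi y^p=c^p\sqrt{N/\psi(M)}\to\infty.$$

The first equality holds because either $p=1$ or $\pi_a=\pi$.

It remains to check Assumption 3 in part (c). The numbers $\alpha_r=T/\theta_r$ satisfy $\alpha_{r+1}=Te^{\alpha_r}\le\exp(\exp\alpha_r)$. For large $M$ it follows that $\ln^*(1/\theta_v)\le2v+\ln^*T<\ln^*M$, so $\theta_v>1/M$. All coordinates in the block are then at least $M^{-5}/2$. Its contribution to $E\Lambda(X)$ is $O(M^{-1/2}\ln M)$, which can also be made summable. □

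### A.3 Proof of Theorem 3

Compute $N$, $H$ and $w$ from the shifted points. Then $w\equiv1$, and the weights $\check W_i$ of $\check m_G$ satisfy

$$\check W_i\le\frac{Ce^{-H}}{1+N},\qquad0\le1-\sum_i\check W_i\le\frac C{1+N}.$$

The proof of Lemma 1(i) now also covers cells with a single point, so that inequality holds without the indicator. The shifted set $\{|x|\le R\}$ meets at most $C\prod_j\sqrt{(R+1)/b_j}$ cells, whence $E\{1+N(X)\}^{-1}\to0$. Moreover, $\|\sqrt x-\sqrt u\|^2\le2|b|\{1+H(x+b,u+b)\}$.

The first part of A.1.4 therefore gives convergence in probability. Jensen's inequality gives $E(\sum_i\check W_i\zeta_i)^p\le CE\zeta_1^p$, and uniform integrability follows as in case (b). □

### A.4 Proof of Theorem 4

The coordinates of $\bar x$ fall into groups, each of which sums to one and shares a smoothing parameter. The factors $e^{-\bar u_j/b_j}$ multiply to a constant. Both estimators therefore equal (1) applied to $\bar X$, and Lemmas 1 and 2 are available. We drop the bars.

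For fixed $S$ and small $|b|$, the cells that meet $\{\Lambda\le S\}$ have sides of order $\sqrt{b_j}$ in their nonzero coordinates. Only $O(\prod_{j\le d}b_j^{-1/2})$ of them meet the domain within that set. Thus $\Delta_n\to0$.

We next verify Lemma 3 with the original $d$. Each group contains a ratio $s_j\ge1$, so at most $d$ ratios have positive level. Call a pair deep if exactly $d$ do. The case $p=1$ and Step 1 are unchanged.

For deep pairs, fix the set $\mathcal J$ of these $d$ coordinates, for which there are finitely many choices. Each group has one coordinate $o$ outside $\mathcal J$. Put

$$\mathcal E(u)=\sum_ob_o^{-1}\ln(1/u_o)\ \ge\ \sum_{j\in\mathcal J}u_j/b_j .$$

Run Steps 2 and 3 on the rescaled coordinates in $\mathcal J$, with $\mathcal E(u)$ in place of $|u|$ and with $\nu\{k\}=e^{-\mathcal E(x_k)}$. Two points need checking.

First, in the original units $D(x,u)-D(x,x')=\sum_jb_j^{-1}x_j\ln(x_j'/u_j)$. Within a group, (3) bounds the sum of $x_j\ln(x_j'/u_j)$ over $\mathcal J$ from below by $-(1-u_o)/4\ge-\frac14\ln(1/u_o)$. Also $x_o\ge19/20$ and $x_o'\ge1-(1-u_o)/20\ge u_o^{1/20}$. Hence $x_o\ln(x_o'/u_o)\ge0.9\ln(1/u_o)$, and (8) holds with $\mathcal E(u)/2$ on the right.

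Second, in the rescaled coordinates the weight of $u$ at $x$ is proportional to $e^{-\mathcal E(u)}u^x$ times a factor between $1$ and $e^{\mathcal E(u)|x|}$. For a pair in Step 3 this factor is at most $e$, and $\mathcal E(x)\le2|x|\le2$. Points with $\mathcal E=\infty$ have $\nu$-measure zero and may be ignored. Thus (9) and the rest of Step 3 hold with other constants, and Theorem 1 follows as before.

In the proof of Theorem 2, the added coordinates multiply $e^{-D}$ by a factor at most one. By (2), this factor is at least $1/2$ within a block when $|b|$ is small. The added coordinates are at least $1/2$ on the support, so Assumption 3 is unaffected. The construction therefore applies unchanged. □

### A.5 Proof of Theorem 5

Condition on $X,X_1,\dots,X_n$. The variance of $\hat m_G(X)$ is at most $B^2\sum_iW_i^2$. Its squared bias is at most $4B^2$ if $N(X)=0$, and at most $B^2|b|\sum_iW_iH(X,X_i)$ otherwise. In the latter case, Jensen's inequality and $\ln t\le t$ give

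$$\frac12\sum_iW_iH(X,X_i)\le\ln\sum_iW_ie^{H(X,X_i)/2}\le\ln\frac1{w(X)}+w(X)\sum_iW_ie^{H(X,X_i)/2}.$$

By (3), $\ln\{1/w(X)\}\le C\Lambda(X)$. Parts (i) and (ii) of Lemma 1 yield $EJ_{n,2}\le CB^2\{|b|E\Lambda(X)+\Delta_n\}$. Apply part (iii) with $S=n$ and Markov's inequality. □

### A.6 Proof of Theorem 6

In this proof constants may depend on the distribution and on the sequence $b$. Let $A$ be the smoothing matrix of $X_1,\dots,X_n$, and put $P=I-A$. Fix one component of $Z$. We use $Z,V,h,\gamma,\varepsilon$ also for the corresponding $n$-vectors of sample values. We first show that, for some $\epsilon>0$,

$$\|A\|_{op}=O_p\{\ell(n)\},\qquad\|A\|^2=O_p(n^{1-\epsilon}),\qquad\|P\gamma\|^2+\|Ph\|^2=O_p(n^{1/2-\epsilon}).\tag{13}$$

With probability tending to one, $\max_i\Lambda(X_i)\le n$. The first bound then follows from (4) with $p=2$ and $\Lambda_k=n$. For the second, Lemma 1(ii) gives $E\|A\|^2\le Cn\Delta_{n-1}$. Since $ad/2<1$, it suffices to apply Lemma 1(iii) with $S=n$ and with $R$ a small power of $n$.

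For the third bound, put $\rho_i=\min_{k\ne i}\sum_j\delta(X_{ij},X_{kj})$. For each pattern of zero coordinates that has positive probability, fix a compact set of points with that pattern and with positive probability. With probability tending to one, each of these sets holds two observations and $\max_i|X_i|\le n^{1/q}$. On that event all rows of $A$ sum to one, and $\max_i\rho_i\le T_n:=Cn^{1/q}\ln n$.

Since $\ln A_{ik}\le\min_{k'\ne i}D(X_i,X_{k'})-D(X_i,X_k)$ and the entropy of a row is at most $\ln n$,

$$\sum_kA_{ik}D(X_i,X_k)\le\min_{k\ne i}D(X_i,X_k)+\ln n .$$

Together with (2), Jensen's inequality and the root-Lipschitz property, this gives

$$\|P\gamma\|^2+\|Ph\|^2\le C\Big(n^{1-a}\ln n+\sum_i\rho_i\Big).\tag{14}$$

Now use the cells for smoothing parameters all equal to $t\in[n^{-2/d},T_n]$. If $X_1$ shares its cell with another observation, then $\rho_1\le20dt$. Put $\omega=2q/(2q+d)$. Lemma 1 with $S=n$ and $R=(nt^{d/2})^{2/(2q+d)}$ yields

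$$\Pr(\rho_1>20dt)\le C\big\{(nt^{d/2})^{-\omega}+\ell(n)^d/n\big\}.$$

The function $t(nt^{d/2})^{-\omega}$ is monotone. It equals $n^{-2/d}$ at the left endpoint and is at most $CT_n/n$ at the right endpoint. Integration over $t$ therefore gives

$$E\min(\rho_1,T_n)\le C\big(n^{-2/d}+T_n/n\big)\ln n .$$

Since $d\le3$, $q>2$ and $a>1/2$, this and (14) prove (13).

Finally, put $F=P^\top P-I=A^\top A-A-A^\top$ and write

$$Z^\top P^\top P(\gamma+\varepsilon)=V^\top\varepsilon+V^\top F\varepsilon+V^\top P^\top P\gamma+h^\top P^\top P\varepsilon+(Ph)^\top P\gamma .$$

Given $X_1,\dots,X_n$, the second, third and fourth terms have second moments bounded by constant multiples of

$$(2+\|A\|_{op})^2\|A\|^2,\qquad\|P\|_{op}^2\|P\gamma\|^2,\qquad\|P\|_{op}^2\|Ph\|^2 .$$

All three are $o_p(n)$ by (13). The last term is $o_p(\sqrt n)$ by the Cauchy–Schwarz inequality. Likewise, $\|PZ-V\|\le\|Ph\|+\|AV\|=o_p(\sqrt n)$ for each component, so $n^{-1}\sum_i\tilde Z_i\tilde Z_i^\top\to\Sigma$ in probability. The expansion of $\hat\beta$ follows, and the central limit theorem completes the proof. □
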